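\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{\bf No Derivative-Free Method Guarantees Vanishing Gradients under Local Lipschitz Continuity of Gradients in Two or More Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

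\begin{document}
\maketitle

\noindent{\small{\bf Abstract}.
If a function is bounded below and has a globally Lipschitz gradient, finite difference methods produce iterates whose gradients tend to zero. A first-order method can do this on every continuously differentiable function that is bounded below. We prove that, in dimension $n\ge2$, no method based on exact function values has this property when the gradient is only locally Lipschitz. For each such method, deterministic or randomized, we construct a bounded real-analytic function with bounded gradient on which the gradients of the iterates almost surely fail to converge to zero. For descent methods they almost surely stay away from zero. The function has no stationary point, and this is unavoidable. We then show that a class defined by growth rates of local Lipschitz constants admits a successful method exactly when one rate dominates all of them. On smooth quasiconvex functions that are bounded below, a randomized method succeeds and no deterministic one does. Finally, the backtracking method of Khanh, Mordukhovich and Tran can fail to minimize a smooth convex function of four variables that has minimizers.}

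\medskip
\noindent{\small{\bf Key words}: derivative-free optimization, finite differences, locally Lipschitz gradients, lower bounds, randomized methods}

\section{Introduction}

Consider the problem
\begin{equation}\label{prob}
{\rm minimize}\quad f(x)\quad\text{over}\quad x\in\R^n,
\end{equation}
where $f$ is $\mathcal C^1$-smooth, bounded below, and accessible only through its values. The infimum need not be attained, as happens in logistic regression with separable data. The iterates $x^k$ of a method may then have no accumulation point, and a theorem on the stationarity of accumulation points says nothing about them. The guarantee that remains meaningful is
\begin{equation}\label{goal}
\nabla f(x^k)\to0\quad\text{as}\quad k\to\infty.
\end{equation}
Under {\em global} Lipschitz continuity of $\nabla f$, results of this type are known for gradient methods with errors \cite{BT} and for derivative-free trust-region methods \cite{CSV}.

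Khanh, Mordukhovich and Tran \cite{KMT} study what survives under {\em local} Lipschitz continuity. Their constant stepsize method DFC achieves \eqref{goal} for globally Lipschitz gradients without knowing the constant \cite[Theorem~4.3]{KMT}. For locally Lipschitz gradients they introduce the backtracking method DFB, and the conclusions are weaker. Its accumulation points are stationary, and its iterates converge if they are bounded and the Kurdyka-\L ojasiewicz (KL) property holds \cite[Theorems~5.4 and~5.5]{KMT}. With exact gradients, \eqref{goal} is attainable for every problem \eqref{prob}; see Proposition~\ref{easy}. Since finite differences approximate gradients to any accuracy, one may expect a better choice of the difference intervals to close this gap. We show that no method based on function values closes it.

Earlier negative results are of a different kind. Patel and Berahas \cite{PB} give functions with locally Lipschitz gradients on which one particular scheme, gradient descent with diminishing stepsizes, violates \eqref{goal}. The finite-time impossibility theorems for Lipschitz functions in \cite{KS,ZLJSJ} apply to first-order methods as well, and they do not exclude convergence on each fixed smooth function. The recent lower bounds for exact function values \cite{Kerger,PTJ,XY,ZZQL} measure the additional cost of working without derivatives on classes where the task can be solved. Closest in spirit is the work of Stephens and Baritompa \cite{SB}, who show that local information does not suffice to locate {\em global} minimizers. Their obstruction is not removed by derivatives. To our knowledge, it has not been shown before that \eqref{goal} can be attainable with gradients and unattainable with function values. Our results are the following.

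\begin{itemize}
\item Let $n\ge2$. For every derivative-free method there is a bounded real-analytic function with bounded gradient on which \eqref{goal} holds with {\em probability zero}. For descent methods, even $\liminf_k\norm{\nabla f(x^k)}=0$ has probability zero (Theorem~\ref{main}). The method may be randomized, may sample anywhere, and may process exact real values by arbitrary measurable rules. The function has no stationary point, which is necessary by Proposition~\ref{easy}.

\item DFB itself can fail when minimizers exist. For any parameters, and with forward or central differences, there are a convex $\mathcal C^\infty$ function on $\R^4$ with minimizers and a starting point for which the iterates diverge and their values stay away from the minimum (Proposition~\ref{convex}).

\item For $n\ge2$, a class defined by a family of growth rates of the local Lipschitz constants admits a method with property \eqref{goal} {\em if and only if} one rate dominates the whole family (Theorem~\ref{growth}). Thus the global Lipschitz condition can be relaxed to any growth rate fixed in advance, and no further in these terms.

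\item On $\mathcal C^1$ functions that are bounded below and are quasiconvex, definable in an o-minimal structure, or univariate, a {\em randomized} method achieves \eqref{goal} almost surely. In the quasiconvex and univariate cases no deterministic method does (Section~\ref{sec:rand}).
\end{itemize}
The methods in our positive results serve to delimit the lower bound, and we claim no efficiency for them.

Hiding a large derivative in a small bump is a classical device \cite{Myhill}, and so is answering queries adversarially \cite{NY}. Two further difficulties arise here. First, an analytic perturbation cannot vanish at randomly chosen points, so exact values may reveal it at once. We mask it by a random analytic function. Second, a method may wait until it has detected a perturbation before it moves on. We therefore insert each perturbation only after the probability of moving on has been nearly maximized.

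Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:pert} develops the perturbations. The lower bound and the convex example occupy Section~\ref{sec:main}. Growth rates are treated in Section~\ref{sec:growth} and the effect of randomization in Section~\ref{sec:rand}. Section~\ref{sec:concl} lists two open questions.

\section{Preliminaries}\label{sec:pre}

We write $\norm{\cdot}$ for the Euclidean norm and $e_1,\ldots,e_n$ for the standard basis. As in \cite{KMT}, $\mathcal C^{1,1}$ denotes the class of functions with locally Lipschitz gradients. A function $\R^n\to\R$ is {\em entire} if it extends holomorphically to $\C^n$. The total variation distance is $d_{\rm TV}(P,Q):=\sup_A|P(A)-Q(A)|$. The forward and central differences $\mathcal G(x,\delta)$ have the components
\[
\frac{f(x+\delta e_i)-f(x)}{\delta}\qquad\text{and}\qquad\frac{f(x+\delta e_i)-f(x-\delta e_i)}{2\delta},
\]
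respectively. If $\nabla f$ is $L$-Lipschitz on the segment $[x,y]$, then
\begin{equation}\label{descent}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\norm{y-x}^2.
\end{equation}

\begin{Definition}\label{method}
A {\em derivative-free method} on $\R^n$ consists of a probability space $\Omega$ and measurable maps $Y_k:\Omega\times\R^{k-1}\to\R^n$ and $X_k:\Omega\times\R^k\to\R^n$, $k\in\N$. Its run on $f$ with the seed $\omega\in\Omega$ is given by
\[
y^k:=Y_k(\omega,v_1,\ldots,v_{k-1}),\qquad v_k:=f(y^k),\qquad x^k:=X_k(\omega,v_1,\ldots,v_k).
\]
The points $y^k$ are the {\em queries}, and the points $x^k$ are the {\em iterates}. The method is {\em deterministic} if $\Omega$ is a singleton. It is a {\em descent method} if $\{f(x^k)\}$ is always nonincreasing.
\end{Definition}

A scheme that makes many evaluations per iteration, possibly infinitely many, fits this definition by repeating its current iterate. In the lower bounds we assume that the queries are pairwise distinct for all inputs. This loses no generality: a method can store all values and, instead of repeating a query, evaluate the first unused point of a fixed sequence.

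\begin{Lemma}\label{ekeland}
Let $f\in\mathcal C^1$ be bounded below, let $\nabla f(z)\ne0$, and let $\eps>0$. Then the open set $\{x\mid f(x)<f(z),\ \norm{\nabla f(x)}<\eps\}$ is nonempty.
\end{Lemma}
\begin{proof}
Take $z'$ with $f(z')<f(z)$, and let $x$ minimize $f+\lambda\norm{\cdot-z'}^2$ for a small $\lambda>0$. Then $f(x)\le f(z')$ and $\norm{\nabla f(x)}=2\lambda\norm{x-z'}\le2\sqrt{\lambda(f(z')-\inf f)}$.
\end{proof}

The next two elementary facts show what a lower bound must look like.

\begin{Proposition}\label{easy}
{\bf(i)} A deterministic descent method that uses values and gradients achieves \eqref{goal} for every $f\in\mathcal C^1$ that is bounded below.

{\bf(ii)} A deterministic derivative-free method achieves \eqref{goal} for every $f\in\mathcal C^{1,1}$ that has a stationary point.
\end{Proposition}
\begin{proof}
(i) Run through a list in which every rational point occurs infinitely often. Move from the current iterate $z$ to the listed point $y$ whenever $f(y)<f(z)$ and $\norm{\nabla f(y)}\le\frac12\norm{\nabla f(z)}$. By Lemma~\ref{ekeland}, the moves can cease only at a stationary point.

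(ii) At stage $j$, compute the forward difference $\mathcal G(x,j^{-2})$ at all $x\in j^{-2}\mathbb Z^n$ with $\norm x\le j$. Among the points with $\norm{\mathcal G(x,j^{-2})}\le1/j$, if there are any, move to one of least norm. Let $\bar x$ be stationary. By \eqref{descent}, a grid point nearest to $\bar x$ passes the test for large $j$. Hence the iterates are bounded, and \eqref{descent} bounds their gradients by $1/j+\mathcal O(j^{-2})$.
\end{proof}

\section{Perturbations Hidden from Function Values}\label{sec:pert}

From now on $s$ and $t$ denote the first two coordinates of $x$, and $s_k$ and $t_k$ denote those of $x^k$. The hard functions for general methods are perturbations of
\[
b(s):=\int_s^\infty e^{-r^2}\,dr.
\]

We begin with the random mask. Let $M_1,M_2,\ldots$ be all the monomials on $\R^n$, and put $\varphi_i(x):=c_iM_i(x)e^{-2\norm x^2}$. Choose $c_i>0$ so small that the extension of $\varphi_i$ is bounded by $2^{-i}$ on the ball of radius $i$ in $\C^n$ and that
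\[
e^{s^2}\big(|\varphi_i|+\norm{\nabla\varphi_i}+\norm{\nabla^2\varphi_i}\big)\le2^{-i}/400\quad\text{on }\R^n.
\]
Let $\xi_1,\xi_2,\ldots$ be independent standard Gaussian variables, independent of the seed, and set $W:=\sum_i\xi_i\varphi_i$. The variable $\Gamma:=\sum_i2^{-i}|\xi_i|$ has mean less than $1$. Thus $W$ is almost surely entire, and the event $E:=\{\Gamma\le100\}$ has probability at least $0.99$. On $E$ we have
\begin{equation}\label{Wsmall}
|W|+\norm{\nabla W}+\norm{\nabla^2W}\le\tfrac14e^{-s^2}\quad\text{on }\R^n.
\end{equation}

Fix a method. For a continuous function $g$, let $\Lambda_N(g)$ be the law of $(\omega,v_1,\ldots,v_N)$ when the method is run on $g+W$. This law depends continuously on $g$, however discontinuous the method is. The proof uses the standard description of adaptive Gaussian information; cf.\ \cite[Chapter~6]{TWW}.

\begin{Lemma}\label{stable}
If continuous functions $g_j$ converge pointwise to a continuous function $g$, then $d_{\rm TV}(\Lambda_N(g_j),\Lambda_N(g))\to0$ for each $N$. In particular, given $g$, $N$, and $\eps>0$, there is $a>0$ such that $d_{\rm TV}(\Lambda_N(g'),\Lambda_N(g))\le\eps$ for all continuous $g'$ with $\sup|g'-g|\le2a$.
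\end{Lemma}
\begin{proof}
Choose $d$ such that $M_1,\ldots,M_d$ include all monomials of degree less than $N$, and put $\Phi:=(\varphi_1,\ldots,\varphi_d)$. Polynomials of such degree interpolate arbitrary data at $N$ distinct points. Hence the vectors $\Phi(y^1),\ldots,\Phi(y^N)$ are linearly independent.

Condition on $\omega$ and on $\xi_i$ for $i>d$, and add $\sum_{i>d}\xi_i\varphi_i$ to $g$ and to all $g_j$. By dominated convergence, it suffices to treat a deterministic method and $W=\langle\xi,\Phi\rangle$ with a standard Gaussian vector $\xi\in\R^d$.

The Gram-Schmidt process gives $\Phi(y^k)=\sum_{l\le k}B_{kl}q_l$ with orthonormal vectors $q_l$ and $B_{kk}>0$. The vector $q_k$ and the $k$th row of the triangular matrix $B$ are functions of $v_1,\ldots,v_{k-1}$. Setting $\zeta_k:=\langle\xi,q_k\rangle$, we get
\[
v_k=g(y^k)+\sum_{l\le k}B_{kl}\zeta_l,
\]
so $(v_1,\ldots,v_k)$ and $(\zeta_1,\ldots,\zeta_k)$ determine each other. By induction on $k$, given $\zeta_1,\ldots,\zeta_{k-1}$, the projection of $\xi$ onto $\{q_1,\ldots,q_{k-1}\}^\perp$ is a standard Gaussian vector of that subspace. Indeed, $q_k$ is fixed under this conditioning, so $\zeta_k$ is standard Gaussian and independent of the projection onto $\{q_1,\ldots,q_k\}^\perp$. Multiplying the conditional densities, we find that $v=(v_1,\ldots,v_N)$ has the density
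\[
\frac{(2\pi)^{-N/2}}{\det B(v)}\exp\Big(-\frac12\Big\|B(v)^{-1}\big(v_k-g(y^k(v))\big)_{k\le N}\Big\|^2\Big).
\]
The maps $v\mapsto B(v)$ and $v\mapsto y^k(v)$ do not depend on $g$. Hence the densities for $g_j$ converge pointwise to the density for $g$, and Scheff\'e's lemma gives convergence in total variation. The last assertion follows by contradiction.
\end{proof}

Next we construct small perturbations that make the slope large at most points. Let $\mathcal E$ be the space of entire functions $u(s,t)$ on $\R^2$ that are $2\pi$-periodic in $t$. For $r>0$ define
\[
|u|_*:=\sup_{\R^2}e^{s^2}\big(|u|+|\partial_su|\big),\qquad
|u|_r:=|u|_*+\sup_{|s|\le r,\ t\in\R}|\partial_tu|+\sup_{z\in\C^2,\ \norm z\le r/3}|u(z)|.
\]
We use $|\cdot|_*$ for nonanalytic functions as well. Note that $|u|_r$ is nondecreasing in $r$ and dominates $\sup_{\R^2}|u|$. The following proof combines a corrugation, as in convex integration \cite{Gromov}, with Whitney's Gaussian smoothing \cite{Whitney}.

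\begin{Lemma}\label{osc}
Let $v\in\mathcal E$ satisfy $\sup|\partial_tv|<1$, let $0<r<m$, let $\sigma$ be a finite Borel measure on $\R^2$, and let $\eps>0$. Then there is $w\in\mathcal E$ such that $|w|_r<\eps$, $\sup|\partial_t(v+w)|<1$, and
\[
\sigma\big\{m\le|s|\le m+1,\ |\partial_t(v+w)|<\tfrac78\big\}<\eps.
\]
\end{Lemma}
\begin{proof}
Fix $c\in(\frac78,1)$ with $c>\sup|\partial_tv|$, and fix $\eta\in(0,1)$ with $\eta\,\sigma(\R^2)<\eps$. For $|p|<c$, consider the $2\pi$-periodic function that equals $c$ on $[0,\pi(1+p/c))$ and $-c$ on the rest of $[0,2\pi)$. Its mean is $p$. Let $S(p,\cdot)$ be its convolution with a smooth probability density supported in $[-\eta,\eta]$. Then $S$ is smooth in both variables, $|S|\le c$, and $|S(p,\cdot)|=c$ outside a set of measure at most $4\eta$ per period. The function $Q(p,\vartheta):=\int_0^\vartheta(S(p,\tau)-p)\,d\tau$ is smooth and periodic in $\vartheta$.

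Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ for $m\le|s|\le m+1$, and compactly supported in $\{r<|s|<m+2\}$. For $j\in\N$ and $\alpha\in[0,2\pi]$, put
\[
w_0(s,t):=j^{-1}\chi(s)\,Q\big(\partial_tv(s,t),\,jt+\alpha\big).
\]
Uniformly in $s$, $t$, and $\alpha$, we have $|w_0|_*=\mathcal O(1/j)$ and
\[
\partial_t(v+w_0)=(1-\chi)\partial_tv+\chi\,S(\partial_tv,jt+\alpha)+\mathcal O(1/j).
\]
Fix $j$ so large that $|w_0|_*<\eps/2$ and that the supremum of the last error term is less than $\min\{1-c,c-\frac78\}$. Averaging over $\alpha$ gives a phase for which the set $Z:=\{|S(\partial_tv,jt+\alpha)|\ne c\}$ satisfies $\sigma(Z)\le\frac{2\eta}\pi\sigma(\R^2)<\eps$. Then $\sup|\partial_t(v+w_0)|<1$, and the infimum of $|\partial_t(v+w_0)|$ over $\{m\le|s|\le m+1\}\setminus Z$ exceeds $\frac78$.

Now define
\[
w(z):=\frac\lambda\pi\int_{\R^2}e^{-\lambda\left((z_1-\zeta_1)^2+(z_2-\zeta_2)^2\right)}w_0(\zeta)\,d\zeta.
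\]
This function belongs to $\mathcal E$. As $\lambda\to\infty$, we have $w\to w_0$ and $\nabla w\to\nabla w_0$ uniformly on $\R^2$. For $|s|\ge2(m+2)$ we also have $|w|+|\partial_sw|=\mathcal O(\sqrt\lambda\,e^{-\lambda s^2/4})$, and hence $|w-w_0|_*\to0$. Finally, if $z\in\C^2$, $\norm z\le r/3$, and $w_0(\zeta)\ne0$, then $\norm\zeta\ge r$ and
\[
{\rm Re}\big((z_1-\zeta_1)^2+(z_2-\zeta_2)^2\big)=\norm{{\rm Re}\,z-\zeta}^2-\norm{{\rm Im}\,z}^2\ge\tfrac13\norm\zeta^2.
\]
Thus $w\to0$ uniformly on this complex ball. Since $\partial_tw_0=0$ for $|s|\le r$, all three assertions hold for large $\lambda$.
\end{proof}

\section{Failure of General Derivative-Free Methods for \texorpdfstring{$\mathcal C^{1,1}$}{C11} Functions}\label{sec:main}

For a function $u(s,t)$, the symbol $\PP_u$ denotes probability over the seed and the mask when the method is run on $b(s)+u(s,t)+W(x)$. We can now prove the main result.

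\begin{Theorem}\label{main}
Let $n\ge2$. For every derivative-free method on $\R^n$ there is an entire function $f$ with $0<f<2$ and $\norm{\nabla f}\le2$ on $\R^n$ such that the run on $f$ satisfies the following assertions almost surely:

{\bf(i)} $\limsup_{k\to\infty}\norm{\nabla f(x^k)}>0$.

{\bf(ii)} If $\{f(x^k)\}$ is nonincreasing, then $\inf_{k\in\N}\norm{\nabla f(x^k)}>0$.
\end{Theorem}
\begin{proof}
Put $\eps_m:=2^{-m}$ and $T_m:=\inf\{k\mid|s_k|\ge m+2\}$, where $\inf\emptyset=\infty$. Let $u_0:=0$, $r_0:=\frac12$, and
\[
K_0:=\big\{u\in\mathcal E\ \big|\ |u|_*\le\tfrac14,\ \sup|\partial_tu|\le1\big\}.
\]
We first build a nested sequence of sets of perturbations, then select $f$, and finally examine a run on $f$.

\begin{Claim}\label{c1}
For $m\in\N$ there are $u_m\in K_{m-1}$, $r_m\in(m,m+1)$, $a_m\in(0,\eps_m]$, and $N_m\in\N$ such that every $u$ in
\[
K_m:=\{u\in K_{m-1}\mid|u-u_m|_{r_m}\le a_m\}
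\]
satisfies the estimates
\begin{gather}
\PP_u(N_m<T_m<\infty)\le2\eps_m,\label{late}\\
\PP_u\big(m\le|s_k|<m+1\text{ and }|\partial_tu(s_k,t_k)|<\tfrac34\text{ for some }k\le N_m\big)\le3\eps_m.\label{flat}
\end{gather}
\end{Claim}

We argue by induction and maintain that $u_m$ satisfies {\em strictly} each of the finitely many convex inequalities defining $K_m$. This is true for $m=0$. Given $K_{m-1}$, set
\[
p^*:=\sup\{\PP_u(T_m<\infty)\mid u\in K_{m-1}\}.
\]
Choose $u'\in K_{m-1}$ and $N_m$ with $\PP_{u'}(T_m\le N_m)>p^*-\eps_m$. By Lemma~\ref{stable}, for a small $\lambda>0$ the function $v:=(1-\lambda)u'+\lambda u_{m-1}$ also satisfies
\begin{equation}\label{nearmax}
\PP_v(T_m\le N_m)>p^*-\eps_m.
\end{equation}
By convexity, $v$ satisfies the inequalities defining $K_{m-1}$ strictly. Lemma~\ref{stable} further provides $a>0$ such that
\begin{equation}\label{close}
d_{\rm TV}\big(\Lambda_{N_m}(b+u),\Lambda_{N_m}(b+v)\big)\le\eps_m\quad\text{whenever}\quad\sup|u-v|\le2a.
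\end{equation}

Let $\sigma$ be the sum over $k\le N_m$ of the laws of $(s_k,t_k)$ under $\PP_v$. Choose $r_m\in(m,m+1)$ with $\sigma\{r_m<|s|<m+1\}\le\eps_m$. Apply Lemma~\ref{osc} to $v$ and $\sigma$ with $r=r_{m-1}$ and with $\eps\le\min\{a,\eps_m\}$, and put $u_m:=v+w$. If $\eps$ is small enough, then $u_m$ satisfies the inequalities defining $K_{m-1}$ strictly, because $|w|_{r_{m-1}}$ dominates $|w|_*$ and $|w|_{r_l}$ for all $l<m$. Set $a_m:=\min\{a,\eps_m,\frac18\}$.

Take any $u\in K_m$. Then $\sup|u-v|\le2a$, so \eqref{close} applies. We have $\PP_u(T_m<\infty)\le p^*$ since $u\in K_{m-1}$, while \eqref{nearmax} and \eqref{close} give $\PP_u(T_m\le N_m)\ge p^*-2\eps_m$. This proves \eqref{late}.

Consider next the set $Z_u:=\{m\le|s|<m+1,\ |\partial_tu|<\frac34\}$. At each of its points, either $|s|>r_m$ or $|\partial_tu_m|<\frac78$. Hence $\sigma(Z_u)\le2\eps_m$. This bounds the $\PP_v$-probability that $(s_k,t_k)\in Z_u$ for some $k\le N_m$, and \eqref{close} yields \eqref{flat}.

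\begin{Claim}\label{c2}
There is an entire function $f$ with $\norm{\nabla f}\le2$ that satisfies
\begin{equation}\label{shape}
\partial_sf\le-\tfrac12e^{-s^2},\qquad\tfrac12b\le f\le\tfrac32b,\qquad\tfrac12(\sqrt\pi-b)\le\sqrt\pi-f\le\tfrac32(\sqrt\pi-b),
\end{equation}
and for almost every seed there is $m_0\in\N$ such that the run on $f$ obeys
\begin{equation}\label{key}
\big[\,m\ge m_0,\ \ k<T_m<\infty,\ \ m\le|s_k|<m+1\,\big]\ \Longrightarrow\ \norm{\nabla f(x^k)}\ge\tfrac12.
\end{equation}
\end{Claim}

For $l\ge m$ we have $u_l\in K_m$, and so $|u_l-u_m|_{r_m}\le\eps_m$. Hence $\{u_m\}$ converges locally uniformly on $\C^2$, together with its derivatives, to some $u\in\mathcal E$. The defining inequalities pass to the limit, so $u$ belongs to every $K_m$. By the Borel-Cantelli lemma, $\PP_u$-almost surely only finitely many of the events in \eqref{late} and \eqref{flat} occur. Since $E$ has positive probability, Fubini's theorem gives a realization of $W$ in $E$ for which this is true for almost every seed. Fix it and put $f:=b+u+W$.

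Implication \eqref{key} follows because $|\partial_tf|\ge|\partial_tu|-\frac14$ by \eqref{Wsmall}. From \eqref{Wsmall} and $u\in K_0$ we also get
\[
\norm{\nabla f}\le\sqrt{(5/4)^2+1}+\tfrac14<2,\qquad|\partial_sf+e^{-s^2}|\le\tfrac12e^{-s^2},\qquad|f-b|\le\tfrac12e^{-s^2}.
\]
Integrating $\partial_sf$ over $(s,\infty)$ and over $(-\infty,s)$ gives \eqref{shape}. In particular, $0<f<\sqrt\pi<2$.

\begin{Claim}
Assertions {\rm(i)} and {\rm(ii)} hold for every seed that satisfies \eqref{key}.
\end{Claim}

If $\{s_k\}$ is bounded, both assertions follow from the first inequality in \eqref{shape}. Suppose that it is unbounded, so that every $T_m$ is finite. There are infinitely many $k$ with $|s_k|=\max_{j\le k}|s_j|\ge m_0$. For such $k$ and $m:=\lfloor|s_k|\rfloor$ we have $k<T_m$, and \eqref{key} gives $\norm{\nabla f(x^k)}\ge\frac12$. This proves (i).

Let in addition $\{f(x^k)\}$ be nonincreasing. By \eqref{shape}, we have $\sqrt\pi-b(s_k)\ge\frac23(\sqrt\pi-f(x^1))>0$, so $\{s_k\}$ is bounded below. Enlarge $m_0$ so that $s_k>-m_0$ for all $k$. Consider $k$ with $s_k\ge m_0$, and let $m:=\lfloor s_k\rfloor$. If $T_m\le k$, then $s_{T_m}\ge m+2$. Since $b(m+2)\le e^{-2m-3}b(m+1)$, this leads to the contradiction
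\[
f(x^k)\le f(x^{T_m})\le\tfrac32b(m+2)<\tfrac12b(m+1)\le f(x^k).
\]
Thus $k<T_m$, and $\norm{\nabla f(x^k)}\ge\frac12$ by \eqref{key}. All the other iterates have $|s_k|<m_0$, and hence $\norm{\nabla f(x^k)}\ge\frac12e^{-m_0^2}$. This proves (ii).
\end{proof}

\begin{Remark}
{\bf(i)} The function in Theorem~\ref{main} is analytic. It therefore belongs to $\mathcal C^{1,1}$ and has the KL property at every point. Assertion (ii) applies to DFB with finite differences, whatever measurable rule selects the intervals and the stepsizes.

{\bf(ii)} One function defeats any countable list of methods. To see this, apply the theorem to the method that runs the $i$th member of the list with probability $2^{-i}$.
\end{Remark}

By Proposition~\ref{easy}(ii), a lower bound for all methods must use functions without stationary points. For DFB this restriction is not needed. Recall from \cite[Algorithm~2]{KMT} that its parameters include $\delta_1,C_1,\bar\tau>0$, $\theta\in(0,1)$, $\mu>2$, $\beta\in(0,\frac12)$, and positive numbers $\nu_k\downarrow0$. Iteration $k$ finds the least $i\ge0$ such that
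\[
g^k:=\mathcal G\big(x^k,\min\{\theta^i\delta_k,\nu_k\}\big)\quad\text{satisfies}\quad\norm{g^k}>\mu C_k\theta^i\delta_k,
\]
and it sets $\delta_{k+1}:=\theta^i\delta_k$. If $f(x^k-\bar\tau g^k)\le f(x^k)-\beta\bar\tau\norm{g^k}^2$, then $x^{k+1}:=x^k-\bar\tau g^k$ and $C_{k+1}:=C_k$. Otherwise the method backtracks, which will never happen below. With exact gradients, backtracking converges on every convex $\mathcal C^1$ function that has a minimizer \cite{BGIS}.

\begin{Proposition}\label{convex}
For any parameters of DFB, and for either forward or central differences, there are a convex $\mathcal C^\infty$ function $f$ on $\R^4$ that attains its minimum and a starting point such that $\norm{x^k}\to\infty$, while $f(x^k)\ge\min f+1$ and $\norm{\nabla f(x^k)}\ge\frac16$ for all $k$.
\end{Proposition}
\begin{proof}
Let $c:=1$ for forward differences and $c:=\frac12$ for central ones. Put $\rho(s):=e^{-s/\delta_1}$, and fix $s_1$ with
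\[
\rho(s_1)\le\min\Big\{\frac12,\ \frac{\delta_1}{3\bar\tau},\ \frac1{8\delta_1},\ 2\mu C_1\delta_1\Big\}.
\]
Define $\kappa(s):=\lceil1+2\delta_1/(\bar\tau\rho(s))\rceil$ and $d(s):=\min\{\theta\rho(s)/(2\mu C_1),\nu_{\kappa(s)}\}$. The function $D:=\frac12\rho^2d$ is positive and nonincreasing. Take a smooth function $\phi>0$ with $\phi\le\frac12\delta_1\rho''$ on $\R$ and $\phi(r)\le D(r)e^{s_1-r}$ for $r\ge s_1$. Then $a(s):=\int_s^\infty(r-s)\phi(r)\,dr$ is positive, $a''=\phi$, and $a\le D$ on $[s_1,\infty)$. For $(s,z)\in\R\times\R^3$, set
\[
F(s,z):=\delta_1\rho(s)-a(s)\ln3+a(s)\ln\sum_{i=1}^3e^{z_i/a(s)}-c\sum_{i=1}^3z_i.
\]
The function $\delta_1\rho-a\ln3$ is convex. The perspective $(\alpha,z)\mapsto\alpha\ln\sum_ie^{z_i/\alpha}$ is convex and nondecreasing in $\alpha>0$. Hence $F$ is convex. At the points $(s,t,t,t)$ we have
\begin{equation}\label{diag}
F=\delta_1\rho(s)-(3c-1)t\qquad\text{and}\qquad\partial F/\partial z_i=\tfrac13-c.
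\end{equation}
Let $\psi$ be smooth, convex, nondecreasing, constant near $-\infty$, and equal to the identity on $[-3-\delta_1,\infty)$. Since $F$ is unbounded below, $f:=\psi\circ F$ attains its minimum, and $\min f\le-3$.

Consider a point $(s,t,t,t)$ with $0\le t\le1$ and an interval $\delta\le\delta_1$. Since $|\partial F/\partial z_i|\le1$, we have $f=F$ at all points used by the finite difference. The two numbers
\[
a\ln\frac{e^{\delta/a}+2}{3}\qquad\text{and}\qquad a\ln\frac{e^{\delta/a}+2}{e^{-\delta/a}+2}
\]
lie in $[\delta-a\ln3,\delta]$. The finite difference therefore has the form $-(p,q,q,q)$ with
\begin{equation}\label{pq}
\tfrac12\rho(s)\le p\le\tfrac32\rho(s),\qquad0\le q\le2a(s)/\delta.
\end{equation}

Start at $x^1:=(s_1,0,0,0)$. We show by induction that $C_k=C_1$ and $x^k=(s_k,t_k,t_k,t_k)$, where $s_k\ge s_1$ and
\begin{equation}\label{inv}
\delta_k\ge\frac{\theta\rho(s_k)}{2\mu C_1},\qquad\frac1{\rho(s_k)}\ge\frac{(k-1)\bar\tau}{2\delta_1},\qquad0\le t_k\le8\delta_1\big(\rho(s_1)-\rho(s_k)\big)\le1.
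\end{equation}
By \eqref{pq}, an index $i$ is rejected only if $\theta^i\delta_k\ge\rho(s_k)/(2\mu C_1)$. Hence $\delta_{k+1}\ge\theta\rho(s_k)/(2\mu C_1)$. Since also $k\le\kappa(s_k)$, the accepted interval is at least $d(s_k)$, and so $q\le\rho(s_k)^2\le\frac14$.

Put $s_{k+1}:=s_k+\bar\tau p$ and $t_{k+1}:=t_k+\bar\tau q$. As $\bar\tau p/\delta_1\le\frac12$, we obtain
\[
\delta_1\big(\rho(s_k)-\rho(s_{k+1})\big)\ge\tfrac34\rho(s_k)\bar\tau p\ge\tfrac12\bar\tau p^2\ge\tfrac18\bar\tau q,
\qquad\frac1{\rho(s_{k+1})}\ge\frac1{\rho(s_k)}+\frac{\bar\tau}{2\delta_1}.
\]
These estimates give \eqref{inv} for $k+1$. By \eqref{diag}, the value of $f$ drops by at least $\frac12\bar\tau(p^2+q)\ge\frac12\bar\tau(p^2+3q^2)$, so the step is accepted. This completes the induction. Now \eqref{inv} yields $s_k\to\infty$, while \eqref{diag} yields $f(x^k)\ge-2$ and $\norm{\nabla f(x^k)}\ge\frac16$.
\end{proof}

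\section{Admissible Growth of Local Lipschitz Constants}\label{sec:growth}

For $f\in\mathcal C^{1,1}$ and $m\in\N$, let $L_f(m)$ be the Lipschitz constant of $\nabla f$ on $\{\norm x\le m\}$. A {\em growth rate} is a nondecreasing function $h:\N\to[1,\infty)$. Let $\mathcal F(h)$ consist of all $f\in\mathcal C^{1,1}$ that are bounded below and satisfy $L_f=\mathcal O(h)$, with a constant that may depend on $f$. The case $h\equiv1$ is that of globally Lipschitz gradients.

Any single rate $h^*$ can be handled by coordinate search with sufficient decrease (see \cite{KLT}), provided that the step depends on the position.

\begin{Algorithm}[coordinate search for the rate $h^*$]\label{cs}\

\noindent{\bf Step 0.} Set $z:=0$ and $j:=1$. The initial iterate is $0$.

\noindent{\bf Step 1} (search). Put $\delta:=1/\big(j\,h^*(\lceil\norm z\rceil+1)\big)$. If one of the points $z\pm\delta e_i$ has a value below $f(z)-\delta/j$, replace $z$ by the first such point and repeat Step~1.

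\noindent{\bf Step 2} (update). Make $z$ the current iterate, increase $j$ by $1$, and return to Step~1.
\end{Algorithm}

\begin{Theorem}\label{growth}
Let $n\ge2$, let $\mathcal H$ be a nonempty family of growth rates, and let $\mathcal F:=\bigcup_{h\in\mathcal H}\mathcal F(h)$. The following assertions are equivalent:

{\bf(i)} There is a growth rate $h^*$ such that $h=\mathcal O(h^*)$ for every $h\in\mathcal H$.

{\bf(ii)} A deterministic derivative-free descent method achieves \eqref{goal} for every $f\in\mathcal F$.

{\bf(iii)} A derivative-free method achieves \eqref{goal} almost surely for every $f\in\mathcal F$.
\end{Theorem}
\begin{proof}
Assume (i), and run Algorithm~\ref{cs} on $f\in\mathcal F$, so that $L_f\le Ch^*$ for some $C$. For fixed $j$, the moves in Step~1 have total length at most $j(f(0)-\inf f)$. They stay in a bounded set, on which $\delta$ is bounded away from zero, so there are finitely many of them. In Step~2, estimate \eqref{descent} gives
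\[
|\partial_if(z)|\le\frac1j+\frac\delta2L_f(\lceil\norm z\rceil+1)\le\frac{1+C/2}j,\qquad i=1,\ldots,n.
\]
This proves (ii), which clearly implies (iii).

Assume (iii). For integers $R>m\ge1$, fix a smooth function $\chi_{m,R}(s)$ that equals $1$ for $m+1\le|s|\le R$ and vanishes for $|s|\le m$ and for $|s|\ge R+1$. Call
\[
w(s,t)=j^{-1}\chi_{m,R}(s)\sin(jt+\alpha),\qquad j\in\N,\quad\alpha\in\{0,\pi/2\},
\]
a {\em wave}. Let $\mathcal D$ be the countable set of finite sums $u$ of waves with $|u|_*<\frac14$, including $u=0$. For $u\in\mathcal D$, on the event $E$, the function $f=b+u+W$ is bounded, has a bounded Hessian, and satisfies $\partial_sf\le-\frac12e^{-s^2}$. Hence (iii) implies that $\PP_u(|s_k|\to\infty)\ge0.99$.

Consider a triple $(u,a,m)$, where $u\in\mathcal D$, the number $a>0$ is rational, and $u$ vanishes for $|s|\ge m-1$. For each such triple we fix the following objects.
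\begin{itemize}
\item Integers $N\ge m$ and $R>m$ with $\PP_u(m+1\le|s_N|\le R)\ge0.9$.
\item A rational $a'\in(0,a/2)$ such that perturbations of uniform norm at most $2a'$ change $\Lambda_N(b+u)$ by at most $0.05$ in total variation. It exists by Lemma~\ref{stable}.
\item A wave $w$ with the cutoff $\chi_{m,R}$ such that $|w|_*\le a'$, $u+w\in\mathcal D$, and $\PP_u(|\partial_tw(s_N,t_N)|\ge1/\sqrt2)\ge0.45$. Here $j$ is taken large, and one of the two phases works because $\max\{|\cos|,|\sin|\}\ge1/\sqrt2$.
\end{itemize}
Put $\ell(u,a,m):=\sup\norm{\nabla^2w}$. There are countably many pairs $(u,a)$. The usual diagonal argument thus gives a growth rate $h^*$ such that, for each pair, $\ell(u,a,m)\le h^*(m)$ for all large $m$.

Suppose that (i) fails. Then some $h\in\mathcal H$ satisfies $h(m)\ge h^*(m)$ for infinitely many $m$. Start with $u_0:=0$ and $a_0:=1$. At step $i$, choose $m_i\ge i$ so large that $(u_{i-1},a_{i-1},m_i)$ is a triple as above, and such that $\ell(u_{i-1},a_{i-1},m_i)\le h(m_i)$. Denote its objects $N$, $a'$, $w$ by $N_i$, $a_i$, $w_i$, and put $u_i:=u_{i-1}+w_i$.

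The supports of the waves $w_i$ are disjoint and form a locally finite family. Hence $u:=\sum_iw_i$ is smooth and bounded, and $\norm{\nabla^2u}\le h(m)$ for $\norm x\le m$. Thus $f:=b+u+W$ belongs to $\mathcal F(h)$ on $E$. Since $\sup|u-u_{i-1}|\le2a_i$, we have $|\partial_tw_i(s_{N_i},t_{N_i})|\ge1/\sqrt2$ with $\PP_u$-probability at least $0.4$. Together with \eqref{Wsmall}, this gives
\[
\PP_u\big(E\text{ occurs and }\norm{\nabla f(x^{N_i})}\ge1/\sqrt2-1/4\big)\ge0.39\quad\text{for all }i.
\]
But $N_i\to\infty$, so these probabilities tend to zero by (iii) and Fubini's theorem. This contradiction proves (i).
\end{proof}

Every countable family satisfies (i). For example, one method covers all polynomial and all iterated exponential growth rates.

\section{Randomized Methods for Quasiconvex and Definable Functions}\label{sec:rand}

Randomization makes no difference in Theorem~\ref{growth}. It does make a difference when the number of oscillations of $f$ is limited instead of its curvature.

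\begin{Proposition}\label{det}
Let $n\ge1$. For every deterministic derivative-free method on $\R^n$ there is a bounded quasiconvex $\mathcal C^\infty$ function on which \eqref{goal} fails.
\end{Proposition}
\begin{proof}
Given $\bar s\in\R$ and an interval $J$ centered at $\bar s$, there is a smooth function $w$ supported in $J$ with
\[
w(\bar s)=0,\qquad w'(\bar s)=-1,\qquad w'(s)\le\tfrac12e^{-s^2}.
\]
Indeed, take for $w'$ a function that is even about $\bar s$, has integral zero, and consists of a narrow negative spike and two low positive bumps. Adding to $b$ a locally finite sum of such functions with disjoint intervals gives a bounded function of $s$ with derivative at most $-\frac12e^{-s^2}$. It is quasiconvex on $\R^n$.

Let $f_0:=b$ and $k_0:=0$. If $\{s_k\}$ is bounded in the run on $f_{i-1}$, then \eqref{goal} fails for $f_{i-1}$. Otherwise choose $k_i>k_{i-1}$ such that $\bar s:=s_{k_i}$ satisfies $|\bar s|\ge i$ and lies outside the closures of all earlier intervals. Choose $J$ of length at most $1$ that misses these intervals and contains no first coordinate of $y^1,\ldots,y^{k_i}$ other than $\bar s$. Put $f_i:=f_{i-1}+w$. This does not change the first $k_i$ values seen by the method. If the process never stops, then the run on $f:=\lim_if_i$ has $\norm{\nabla f(x^{k_i})}\ge1$ for all $i$.
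\end{proof}

Let $\mathcal M$ be the class of functions $f\in\mathcal C^1$ that are bounded below and have the following property for some $K=K(f)$: every line parallel to a coordinate axis can be cut at $K$ or fewer points into intervals on which $f$ is monotone. Quasiconvex functions have this property with $K=1$. Functions definable in an o-minimal structure also have it, because the number of components of $\{\tau\mid\partial_if(x+\tau e_i)>0\}$ is bounded uniformly in $x$ \cite[Chapter~3]{vdD}.

\begin{Algorithm}[random sampling in flat cubes]\label{rs}\

\noindent{\bf Step 0.} Enumerate the axis-parallel cubes $Q_1,Q_2,\ldots$ with rational vertices, and let $\ell_i$ be the side length of $Q_i$. Set the current iterate $z:=0$ and $j:=1$.

\noindent{\bf Step 1} (search). Call $x\in Q_i$ {\em good} if $f(x)<f(z)$ and the forward difference satisfies $\norm{\mathcal G(x,2^{-j}\ell_i)}\le4^{-j}$. For $i=1,2,\ldots$, draw $2^j(i+j)$ independent uniform points of $Q_i$. Select the first cube for which all of them are good.

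\noindent{\bf Step 2} (update). Draw a new uniform point $X$ of the selected cube. If $f(X)<f(z)$, set $z:=X$. Increase $j$ by $1$ and return to Step~1.
\end{Algorithm}

\begin{Theorem}\label{rand}
Algorithm~{\rm\ref{rs}} is a descent method, and it achieves \eqref{goal} almost surely for every $f\in\mathcal M$.
\end{Theorem}
\begin{proof}
The descent property is built into Step~2. If $\nabla f(z)\ne0$, then Lemma~\ref{ekeland} with $\eps=4^{-j}/\sqrt n$ and the mean value theorem give a cube all of whose points are good. Hence Step~1 can run forever only at a stationary point, in which case \eqref{goal} holds.

Condition on the history before stage $j$. Call $Q_i$ {\em poor} if the proportion of its points that are not good exceeds $2^{-j}$. A poor cube is selected with probability at most $\sum_ie^{-i-j}\le2^{-j}$.

Suppose that the selected cube $Q_i$ is not poor. Put $\delta:=2^{-j}\ell_i$, fix a coordinate $l$, and let $X':=X+U\delta e_l$, where $U$ is uniform on $[0,1]$ and independent of $X$. The point $X$ fails to be good with probability at most $2^{-j}$. By Fubini's theorem, $f$ fails to be monotone on $[X,X+\delta e_l]$ with probability at most $K2^{-j}$. If neither failure occurs, then the mean of $|\partial_lf|$ over this segment equals $|f(X+\delta e_l)-f(X)|/\delta\le4^{-j}$. Markov's inequality gives
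\[
\PP\big(|\partial_lf(X')|>2^{-j}\big)\le(K+2)2^{-j}.
\]
The laws of $X$ and $X'$ are within $2^{-j}$ in total variation. Consequently, the probability that stage $j$ is completed and ends with $\norm{\nabla f(z)}>\sqrt n\,2^{-j}$ is at most $(2+n(K+3))2^{-j}$. The Borel-Cantelli lemma finishes the proof.
\end{proof}

It follows that the assumption $n\ge2$ in Theorem~\ref{main} cannot be dropped.

\begin{Corollary}
For $n=1$, a randomized derivative-free method achieves \eqref{goal} almost surely for every $f\in\mathcal C^1$ that is bounded below. No deterministic derivative-free method does so.
\end{Corollary}
\begin{proof}
The second assertion is contained in Proposition~\ref{det}. For the first one, alternate the evaluations of Algorithm~\ref{rs} with a search for rational numbers $r_1<r_2<r_3$ such that $f(r_2)<\min\{f(r_1),f(r_3)\}$. If there are none, then $-f$ is quasiconvex by continuity. In this case $f\in\mathcal M$, and Theorem~\ref{rand} applies. If such numbers are found, switch to evaluating $f$ along a dense sequence in $[r_1,r_3]$, and take the best point of this sequence found so far as the iterate. Every accumulation point of these iterates minimizes $f$ over $[r_1,r_3]$, lies in the interior, and is thus stationary. This gives \eqref{goal}.
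\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The difference between the guarantees for DFC and DFB in \cite{KMT} comes from the information available to the methods. In two or more variables, function values do not suffice to drive the gradient to zero on all $\mathcal C^{1,1}$ functions that are bounded below, even on the analytic ones with bounded gradients. They do suffice if a stationary point exists or if a growth rate of the local Lipschitz constants is known. With randomization they also suffice for quasiconvex and definable functions.

Two questions remain open here. We do not know whether a single deterministic method achieves \eqref{goal} for all $\mathcal C^1$ functions that are bounded below and definable in some o-minimal structure. We also do not know whether the exhaustive search in Algorithm~\ref{rs} can be replaced by a local linesearch scheme such as DFB with randomly perturbed iterates.

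\end{document}
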